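# Six Is the Critical Dimension for Zeroth-Order Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard zeroth-order methods for smooth nonconvex objectives imitate gradient descent and inherit its $\epsilon^{-2}$ cost of reaching an $\epsilon$-stationary point. We determine the dimensions in which this exponent is necessary. For $d\le5$, a randomized algorithm uses $O(\epsilon^{-2+c})$ exact function values, for an absolute constant $c>0$. For $d\ge6$, every randomized algorithm needs $\Omega(\epsilon^{-2}/\log^{10}(1/\epsilon))$ queries, even with an arbitrary local oracle. Faster methods were previously known for $d\le2$, and optimality of descent for $d\ge7$. The new algorithm runs on any connected network with scalar, index-free messages.

## 1 Introduction

Agents that can only evaluate their local losses $F_i$ seek a point with

$$\|\nabla F(x)\|\le\epsilon,\qquad F=\frac1N\sum_{i=1}^NF_i,\qquad x\in\mathbb R^d. \tag{1}$$

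Suppose $F$ is $L$-smooth and $F(0)-\inf F\le\Delta$, and put $T=L\Delta/\epsilon^2$. Descent along finite differences solves (1) with $O(dT)$ values.

ZO-COSMO (Zhang et al., 2026) uses public randomness to shrink the message sent in each descent round. The other factor in the total cost is the number of rounds. A public seed lets a network simulate any search based on function values, so the agents need not imitate descent. This leaves a question that goes back to Vavasis (1993):

> ***In which dimensions can function values locate a stationary point polynomially faster than gradient descent?***

They can if and only if $d\le5$.

| Dimension | Previously known | This paper |
|---|---|---|
| $d\le2$ | $O(\sqrt T)$ | |
| $d=3$ | between $\tilde\Omega(\sqrt T)$ and $O(T)$ | $O(T^{6/7}\log T)$ |
| $d=4,5$ | between $\tilde\Omega(\sqrt T)$ and $O(T)$ | $O(T^{1-c})$ |
| $d=6$ | between $\tilde\Omega(\sqrt T)$ and $O(T)$ | $\Omega(T/\log^{10}T)$ |
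| fixed $d\ge7$ | $\Theta(T)$ | |

### 1.1 Contributions

- **A polynomial speedup up to dimension five.** We interleave descent with grid exploration and resampling at all scales. A slow run would force sublevel sets to have volumes that sampling rules out.
- **Optimality of descent in dimension six.** We hide a descent path in nested rooms with random exits. The bound holds for all randomized algorithms.
- **Index-free decentralized search.** For $d\le5$, both the queries per agent and the scalars per link fall polynomially below $T$.

## 2 Related Work

**Zeroth-order and decentralized optimization.** The usual finite-difference guarantees are due to Ghadimi and Lan (2013) and Nesterov and Spokoiny (2017). DeComFL (Li et al., 2025) and ZO-COSMO use shared seeds to shorten messages. We use the same device with a different search.

**Stationary points in fixed dimension.** Vavasis (1993) and Bubeck and Mikulincer (2020) beat descent on a bounded cube. On $\mathbb R^d$ the search radius grows as $\Delta/\epsilon$, and speedups were known for $d=1$ (Chewi et al., 2023) and $d=2$ (Hollender and Zampetakis, 2023). Carmon et al. (2020) proved $\Omega(T)$ in dimension polynomial in $T$. The closest result is the recent preprint arXiv:2612.39689, which proves optimality of descent for $d\ge7$. To our knowledge, dimensions three through six were open.

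**Local search.** Sampling before descending is due to Aldous (1983), and resampling around promising points resembles the method of Aldous and Vazirani (1994). We compare points in the order of Ekeland (1974). Hidden valleys appear in Vavasis (1993) and Hubáček and Yogev (2017). Our lower bound uses the tail-resampling argument of Aaronson (2006) and a clock coordinate as in Zhang (2006).

## 3 Algorithm

Replace $F$ by $f(x)=16L\epsilon^{-2}F(\epsilon x/4L)$ and $T$ by $16T$. Then $f$ is $1$-smooth, $f(0)-\inf f\le T$, and the goal is $\|\nabla f\|\le4$. We work in $\mathbb R^5$, adding dummy coordinates if needed. For a small absolute constant $\kappa>0$, set

$$n=\lceil T^{1-\kappa}\rceil,\qquad S=T^{2\kappa}.$$

Define

$$D(x,z)=f(z)-f(x)+\|z-x\|,\qquad \mathcal L(x,H)=\{z:D(x,z)\le H\}.$$

The function $D$ satisfies the triangle inequality. Every iterate is queried, and every queried value is stored. There are three basic operations.

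**Descent step.** Central differences of radius $1/10$ give $\hat g$ with $\|\hat g-\nabla f(x)\|\le1/8$. If $\|\hat g\|\le3$, the whole algorithm stops and outputs $x$. Otherwise it moves to $x^+=x-\hat g/\|\hat g\|$. Smoothness gives $D(x,x^+)\le-1$.

**Settling.** Move from $x$ to a queried point $y$ minimizing $D(x,\cdot)$, staying at $x$ if the minimum is zero. Afterwards no queried point $z$ has $D(y,z)<0$.

**Flood$(x,h,R)$.** A closed cell of the grid $h\mathbb Z^5$ is *live* if it meets the ball $B(x,R)$ and has a vertex $v$ with $D(x,v)\le5h^2$. Starting at a cell containing $x$, explore all cells reachable through touching live cells. On reaching a cell, query the vertices of that cell and of all cells touching it.

**Algorithm 1: Escape$(\rho)$**, from the current point $x$, with $h=\rho^{7/10}$ and $R=S\rho$.

1. Run Flood$(x,h,R)$. On reaching a cell that no call of Escape$(\rho)$ has marked, mark it and query a uniform point in it. Once this call has marked $\rho$ cells, settle and return. Such a call is *blocked*.
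2. Settle at $y$. If $f(x)-f(y)\ge R/4$, return.
3. Take $8\rho$ descent steps from $y$ to $y'$, and run Flood$(y',\sqrt\rho,R/4)$.
4. If a queried point $z$ has $D(y',z)\le-R/8$, settle and return. Otherwise take descent steps from $y'$ until the algorithm stops.

**Algorithm 2: Resample$(Q,t,\rho,H)$**, from the current point $x$. Here $3Q$ is the cube concentric with $Q$ and three times as wide.

1. Query $t$ independent uniform points of $3Q$. Those in $\mathcal L(x,H)$ are *hits*.
2. If there is a hit, repeat $t$ times independently: choose a uniform hit $z$ and query a uniform point of $B(z,3\rho)$.
3. Settle.

**Algorithm 3: Main loop.** Start at $0$. For $s=1,\dots,n$, let $x_s$ be the current point and do the following.

1. For each power of two $\rho\in[2^{15},\sqrt T]$ dividing $s$, run Escape$(\rho)$.
2. For all powers of two $W,\rho,H\in[1,\sqrt T]$ and $t\in[1,n]$, let $Q$ be the half-open cube of the grid $W\mathbb Z^5$ containing $x_s$. If $t$ divides $\#\{s'\le s:x_{s'}\in Q\}$, run Resample$(Q,t,\rho,H)$.
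3. Take one descent step and settle.

## 4 Theoretical Analysis

### 4.1 Notation and Assumptions

We write $|A|$ for volume and $C$ for absolute constants.

**Assumption 1.** The function $F:\mathbb R^d\to\mathbb R$ has $L$-Lipschitz gradient, $F(0)-\inf F\le\Delta$, and queries are answered exactly.

Let $\mathcal Q_d(T)$ be the least number of function values with which a randomized algorithm solves (1) with probability at least $2/3$ for every such $F$. By rescaling, it depends on $L,\Delta,\epsilon$ only through $T$. Throughout, $T$ exceeds a large constant.

### 4.2 Convergence Bound

**Theorem 1.** There is an absolute constant $c>0$ such that $\mathcal Q_d(T)=O(T^{1-c})$ for $d\le5$. Moreover, $\mathcal Q_3(T)=O(T^{6/7}\log T)$.

*Proof.* See Appendices A.2–A.4.

### 4.3 Lower Bound

**Theorem 2.** For $d\ge6$, $\mathcal Q_d(T)=\Omega(T/\log^{10}T)$. This remains true if a query returns the germ of $F$ at the query point, and hence every derivative that exists there.

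*Proof.* See Appendices A.5–A.7.

**Corollary 3.** For fixed $d$, $\mathcal Q_d(T)=T^{1-o(1)}$ if and only if $d\ge6$.

**Remark.** An informal count suggests the threshold. A smooth valley of depth $T$ has width $\sqrt T$, so the search region holds $T^{d/2}$ cells of that width. The valley needs $T$ cells to resist exploration. It must lie in a room $T$ times larger to resist sampling, and the room must itself be hidden by another factor $T$. This requires $d/2\ge3$.

### 4.4 Communication Accounting

As in ZO-COSMO, we count scalars and use ideal arithmetic.

**Corollary 4.** For $d\le5$, agents with a public seed can solve (1) on any connected graph with $O(T^{1-c})$ queries each and $O(T^{1-c})$ scalars per directed link. No points or indices are sent. For $d\ge6$, they need $\Omega(T/\log^{10}T)$ queries in total, even with free communication.

*Proof.* All agents run the same search with the same coins. To answer a query, they sum their local values up a spanning tree and send the average back down. For the lower bound, take $F_i=F$. ∎

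## 5 Conclusion

The exponent of gradient descent is optimal exactly from dimension six onward. Below six, function values alone give a polynomial improvement. The constant $c$ from our proof is very small, and we make no claim of practical speedup. The exact exponents for $d=3,4,5$ and the logarithmic gap at $d=6$ remain open.

## Appendix A: Proofs

### A.1 Proof Structure

For Theorem 1, suppose the run survives $n$ iterations. Then almost every escape is blocked, which exhibits large sublevel sets near the trajectory. Resampling turns this into successively larger volume bounds, until one contradicts uniform sampling.

For Theorem 2, we build a function whose approximate stationary points all lie at the end of a random curve. We then show that one query detects few of the ways of resampling the curve's tail.

### A.2 Flooding and Sampling

Every move from $x$ to $y$ has $D(x,y)\le0$. Hence the whole trajectory has length at most $T$, and

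$$\mathcal L(x_{s'},H)\subset\mathcal L\bigl(x_s,H-(s'-s)\bigr)\qquad(s\le s'). \tag{2}$$

The same holds with $x_s$ replaced by any point occupied in iteration $s$ before its last descent step.

**Lemma 1.** Consider Flood$(x,h,R)$ with $h\ge1$.

1. A cell containing $z$ has a vertex $v$ with $D(x,v)\le D(x,z)+5h^2$.
2. Suppose $z_0,z_1,\ldots\in\mathcal L(x,0)\cap B(x,R)$ have consecutive distances less than $h$, and $z_0$ lies in a reached cell. Then a completed flood reaches cells containing all these points.
3. Each live cell has a *witness*: a subset of $\mathcal L(x,7h^2)$ of volume at least $h^5$, within distance $h$ of one of its vertices. Witnesses of distinct cells cover each point at most $C$ times.

*Proof.* Write $z=\sum\lambda_vv$ as a convex combination of the vertices. Smoothness gives $\sum\lambda_vf(v)\le f(z)+\frac52h^2$. Since $\|v-z\|\le\sqrt5h$, part 1 follows. In part 2, the cells are live by part 1, and consecutive cells touch.

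For part 3, take a vertex with $D(x,v)\le5h^2$. We have $f(v+u)+f(v-u)\le2f(v)+\|u\|^2$. So at least half of $B(v,h)$ lies in $\mathcal L(x,7h^2)$. ∎

**Lemma 2.** With probability $1-o(1)$, the following hold whenever the algorithm has just settled at $y$. Put $E=\mathcal L(y,-6)$.

1. For each $\rho$, the part of $E$ in cells marked by Escape$(\rho)$ has volume at most $C\rho^{7/2}\log T$.
2. If $y$ ends a call Resample$(Q,t,\rho,H)$ started at $x$, then $t|E\cap3Q|<S|3Q|$.
3. For that call, let $U=3Q\cap\mathcal L(x,H)$. Suppose $G\subset U$ satisfies $t|G|\ge S|3Q|$, and $E$ fills at least a fraction $p$ of $B(z,3\rho)$ for every $z\in G$. Then $|U|\ge tp|G|/(2S)$.

*Proof.* Consider the $O(T^6)$ sets

$$E_{u,l}=\{z:f(z)+\|z-u\|\le f(0)+l\},\qquad u\in\mathbb Z^5\cap B(0,T+2),\quad l\in\mathbb Z\cap[-T-4,0].$$

Choose $\|u-y\|\le2$ and $f(y)-4<f(0)+l\le f(y)-3$. Then $E\subset E_{u,l}\subset\mathcal L(y,-1)$, so $E_{u,l}$ contains no queried point. It suffices to show that a fixed set $E'=E_{u,l}$ is unlikely to violate a bound while containing no queried point.

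For part 1, let $V$ be the volume of $E'$ in marked cells. The process $\mathbf 1\{\text{no cell sample lies in }E'\}\exp(V/\rho^{7/2})$ is a nonnegative supermartingale. It exceeds $T^7$ with probability at most $T^{-7}$.

For part 2, if $t|E'\cap3Q|\ge S|3Q|$, the first $t$ queries miss $E'$ with probability at most $e^{-S}$.

For part 3, round $p$ down to a power of two $p'$. Enlarge $G$ to the set $G'$ of all $z\in U$ for which $E'$ fills at least a fraction $p'$ of $B(z,3\rho)$. A violation gives $tp'|G'|>S|U|$, and in particular $p'>1/t$. By Chernoff bounds, except with probability $2e^{-S/8}$, at least a fraction $|G'|/(4|U|)$ of the hits lie in $G'$. The next $t$ queries then miss $E'$ with probability at most $e^{-S/4}$.

A union bound over sets, scales, calls and values of $p'$ finishes the proof. ∎

From now on, assume the event of Lemma 2.

**Lemma 3.** A call of Escape$(\rho)$ that returns unblocked lowers $f$ by at least $S\rho/8$. Each call makes $O(\rho\log T)$ new queries, apart from the terminal descent in step 4. That descent has at most $S\rho/4$ steps.

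*Proof.* The first claim follows from steps 2 and 4, since settling from $y'$ lowers $f$ by at least $-D(y',z)$ for every queried $z$. Step 1 makes new queries only when it marks a cell, so it costs $O(\rho)$.

Suppose step 3 is reached. Then $\|y-x\|<R/4$. Since $x$ was settled, $y$ equals $x$ or was queried in step 1. In either case $y$ lies in a reached coarse cell, by Lemma 1(1).

The witnesses of reached fine cells lie in

$$\mathcal L(y',7\rho)\subset\mathcal L(y,-\rho)\subset\mathcal L(x,0),$$

and also in $B(x,R)$. Points in witnesses of touching fine cells are within $7\sqrt\rho<h$ of each other. Apply Lemma 1(2) to the coarse flood, first along the descent from $y$ to $y'$ and then along these witnesses. It shows that all the witnesses lie in marked coarse cells. By Lemma 2(1), there are at most $C\rho^{7/2}\log T/\rho^{5/2}$ reached fine cells.

Finally, suppose descent from $y'$ survives $\lfloor R/4\rfloor$ steps. The fine flood reaches the cell of its last point. A vertex of that cell has $D(y',v)\le-R/4+1+5\rho\le-R/8$, so step 4 would have returned. ∎

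Each parameter tuple in Resample costs $O(n)$ queries in total. The entire run therefore costs $O(n\log^4T)$ queries.

### A.3 Volume Along a Slow Run

Suppose the algorithm completes all $n$ iterations without stopping. "Almost all" means all but an $o(1)$ fraction as $T\to\infty$, uniformly in $f$. Note that $T/S=o(n)$.

Say that $\mathcal P(\rho,H,v)$ holds if there are measurable functions $a_1,\dots,a_n\ge0$ such that

- $\sum_sa_s\le1$ everywhere;
- $a_s$ vanishes outside $\mathcal L(x_s,H)\cap B(x_s,\rho)$;
- $\int a_s\ge v$ for almost all $s$.

Thus each iteration owns its own share of nearby low volume. The property is preserved when $\rho$ or $H$ increases or $v$ decreases.

**Lemma 4.** For every scale $\rho$ used by Escape, $\mathcal P(3S\rho,\,7\rho^{7/5},\,\rho^{7/2}/C)$ holds.

*Proof.* Divide the iterations into blocks of length $\rho$. Each complete block ends with a call of Escape$(\rho)$. By Lemma 3, at most $8T/(S\rho)=o(n/\rho)$ calls are unblocked. At most $T/(S\rho)$ blocks have trajectory length above $S\rho$.

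In every other block, assign the $\rho$ newly marked cells to its $\rho$ iterations. Let $a_s$ be $1/C$ times the indicator of the assigned cell's witness, and put $a_s=0$ for unassigned iterations. No cell is marked twice, so Lemma 1(3) and (2) give the claim. ∎

**Lemma 5.** Let $S^4\le W\le\sqrt T$ be a power of two, and put $W'=W/S^3$.

1. $\mathcal P(W,W',S^6W^3)$ fails.
2. Let $\rho\in[S,W]$ and $H\in[1,\sqrt T]$ be powers of two. If $\mathcal P(\rho,H,v)$ and $\mathcal P(\rho,W',v')$ hold with $v\ge S^6W^3$, then so does
$$\mathcal P\Bigl(5W,\;H,\;\frac{Wvv'}{S^6\rho^4}\Bigr).$$

*Proof.* For a grid cube $Q$ of side $W$, let $n_Q$ count the iterations with $x_s\in Q$. The trajectory meets at most $CT/W$ such cubes. So almost all iterations lie in cubes with $n_Q\ge W/S$.

In each of these cubes, choose a power of two $t\in(n_Q/2S,\,n_Q/S]$. Then $t\ge W/(2S^2)\ge W'+6$. Split the visits to $Q$ into consecutive blocks of $t$. Resample is called with this $t$ at the last visit of each complete block. If such a call for block $j$ ends at $y$, then (2) gives

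$$\mathcal L(x_{s'},W')\subset E:=\mathcal L(y,-6)\qquad\text{for all }s'\text{ in block }j+2. \tag{3}$$

Suppose almost all iterations are designated *good*. Each cube has at least $\lfloor S\rfloor$ blocks. Hence almost every $s$ lies in a block $j$ for which block $j+2$ contains at least $t/2$ good iterations. Fix such an $s$. For large $T$,

$$t\cdot\tfrac t2\,S^6W^3\ge S|3Q|. \tag{4}$$

For part 1, suppose the property holds, and call $s'$ good if $\int a_{s'}\ge S^6W^3$. Summing over block $j+2$ and using (3) gives $|E\cap3Q|\ge\frac t2S^6W^3$. With (4), this contradicts Lemma 2(2).

For part 2, let $a_s$ and $a'_s$ certify the two hypotheses. Call $s'$ good if $\int a_{s'}\ge v$ and

$$|\mathcal L(x_{s'},W')\cap B(x_{s'},2\rho)|\ge\rho v'/(2S). \tag{5}$$

Almost all iterations are good. Indeed, by Markov's inequality, for almost all $s'$ the next $\lceil\rho/S\rceil$ iterates stay within distance $\rho$ of $x_{s'}$, and at least half of them have $\int a'\ge v'$. Summing their functions $a'$ gives (5).

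Consider the call for block $j$ with parameters $\rho,H$, started at $x$, and put $U=3Q\cap\mathcal L(x,H)$. Let $G$ be the union of the sets $\{a_{s'}>0\}$ over good $s'$ in block $j+2$. Then $G\subset U$ and $|G|\ge tv/2$. By (3) and (5), $E$ fills at least a fraction $v'/(CS\rho^4)$ of $B(z,3\rho)$ for each $z\in G$. Lemma 2(3) applies by (4), and gives

$$|U|\ge\frac{t^2vv'}{CS^2\rho^4}\ge n_Q\,\frac{Wvv'}{CS^5\rho^4}.$$

Also $U\subset\mathcal L(x_s,H)\cap B(x_s,5W)$. Each point lies in at most $3^5$ of the cubes $3Q$. The functions $a''_s=\mathbf 1_U/(3^5n_Q)$ therefore certify the conclusion. ∎

### A.4 Proof of Theorem 1

For $0<\alpha<1$, call $(\alpha,\phi)$ *forced* if there is a constant $k$, independent of $\kappa$, such that

$$\mathcal P(S^kH^\alpha,\;H,\;S^{-k}H^\phi)\qquad\text{whenever }S^k\le H\le T^{1/3}.$$

Rounding scales to powers of two only increases $k$. By Lemma 4, $(5/7,\,5/2)$ is forced.

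Suppose $(\alpha,\phi)$ and $(\alpha',\phi')$ are forced with constant $k$. Put $\beta=\phi/3$, and assume $\alpha<\beta<1$ and $\alpha'\beta\le\alpha$. Then

$$\bigl(\beta,\ \phi-4\alpha+\beta(1+\phi')\bigr)\quad\text{is forced.} \tag{6}$$

To see this, take $\rho\asymp S^kH^\alpha$ and $W\asymp S^{-k-3}H^\beta$. The first pair supplies $v=S^{-k}H^\phi\ge S^6W^3$. The second, at level $W'$, supplies $v'=S^{-k}(W')^{\phi'}$ within radius $S^k(W')^{\alpha'}\le\rho$. The remaining size conditions of Lemma 5(2) hold once $H$ exceeds a fixed power of $S$. Its conclusion is (6).

Put $\phi_0=5/2$, so that $(5/6,\phi_0)$ is forced. Apply (6) repeatedly with first pair $(5/7,5/2)$ and second pair $(5/6,\phi_j)$. This is allowed because $25/36\le5/7$. It forces $(5/6,\phi_{j+1})$, where

$$\phi_{j+1}=\frac{10}{21}+\frac56\phi_j,\qquad\text{so}\qquad\phi_j=\frac{20}7-\frac5{14}\Bigl(\frac56\Bigr)^j.$$

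In particular $\phi_{11}>14/5$. Now apply (6) with both pairs equal to $(5/6,14/5)$. This forces $(14/15,\ 3+1/75)$.

Take $H\asymp T^{1/3}$ with $W=S^3H$ a power of two. If $\kappa$ is small enough in terms of the final $k$, then $S^kH^{14/15}\le W$ and $S^{-k}H^{3+1/75}\ge S^6W^3$. This contradicts Lemma 5(1).

So on the event of Lemma 2 the algorithm stops, and its output has $\|\nabla f\|\le4$. Truncating the run at $Cn\log^4T$ queries proves the first claim with $c=\kappa/2$.

For $d=3$, Lemma 1 holds with witness volume $h^3$. Query $t=\lceil T^{6/7}\rceil$ uniform points of $B(0,T)$ and settle at $y$. Since $\mathcal L(y,-6)\subset B(0,T)$, the union bound of Lemma 2 gives $|\mathcal L(y,-6)|\le CT^3\log T/t$ with probability $1-o(1)$.

Take $8t$ descent steps to $y'$ and run Flood$(y',\sqrt t,\infty)$. Its witnesses lie in $\mathcal L(y,-6)$, so it reaches $O(T^3t^{-5/2}\log T)=O(t\log T)$ cells. Among $y'$ and the vertices of reached cells, choose a point minimizing $D(y',\cdot)$. Descent from it stays in reached cells by Lemma 1(2). It therefore stops within $5t+1$ steps by Lemma 1(1). ∎

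### A.5 The Hard Function in Dimension Six

Write points as $(\tau,y)\in\mathbb R\times\mathbb R^5$, and call $\tau$ time. Fix a smooth nondecreasing $\psi$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a large absolute constant $C_0$, take

$$t_1\in[C_0,C_0^{4/3}],\qquad t_{k+1}=t_k^{4/3},\qquad t_*=t_{K+1}.$$

**Stages.** We define a curve $\gamma(\tau)\in\mathbb R^5$ and a family of axis-parallel boxes. A *stage* of level $k$ has parameters

$$t=t_k,\qquad h=t^{2/3}=\sqrt{t_{k+1}},\qquad R=t^{4/5},\qquad R'=t^{5/6}.$$

It has a center $m$ and independent uniform variables: a *step* $\xi\in[-t,t]^5$, and *exit variables* $u\in[-1,1]^4$ and $\zeta\in[0,1]$. Different stages use independent variables.

A stage has nine phases of length $t$. In a phase starting at $\tau_0$, put $\theta=\psi((\tau-\tau_0)/t)$. Changes are linear in $\theta$, except in phase 7. The stage's box is centered at $m$ and exists in phases 2–8.

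1. The curve travels from its current position to $m$.
2. The box grows from $\{m\}$ to $m+[-2R,2R]^5$.
3. If $k>1$, run $\lfloor t/(9t_{k-1})\rfloor$ consecutive *child* stages of level $k-1$. The curve rests for the remaining time.
4. The curve moves to $m+(Ru,0)$.
5. The fifth half-width of the box shrinks to $6h$.
6. The first four half-widths grow to $2R'$, while the curve moves to $m+(R'u,0)$.
7. The curve exits along $\gamma_5=m_5+e(2t\theta-t\zeta)$, where $e(x)=\int_0^x\psi(z/h)\,dz$.
8. The curve rests while the box fades, as specified below.
9. The curve rests.

The $j$-th child has center $m+\operatorname{fold}_R(\xi_1+\dots+\xi_j)$, where the $\xi_i$ are the children's steps. The map $\operatorname{fold}_R$ reflects each coordinate repeatedly into $[-R,R]$.

The *root* is a stage of level $K+1$ with center $0$, starting at time $0$. For $\tau\le t_*$, the curve is at $0$ and the root box is $\{0\}$. Only the root's first three phases are run. Afterwards the curve and root box stay fixed.

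By induction, during a stage the curve and all descendant boxes stay within $Ct$ of its center. For large $C_0$ we have $Ct_{k-1}=Ct^{3/4}\le R/2$, so everything belonging to a child lies deep inside its parent's box. Every box contains $\gamma(\tau)$, except in its own phases 7–8. The curve and box faces have speed at most $C$. Their acceleration is at most $C/h$, where $h$ belongs to the lowest-level active stage.

**Depths.** For $1\le k\le K$, put $\lambda_k=0$ outside stages of level $k$. In such a stage starting at $a$, put

$$\lambda_k(\tau)=t_k\,s\,\psi(s)\psi(9-s),\qquad s=(\tau-a)/t_k.$$

Also set $\lambda_0=0$ and

$$\lambda_{K+1}(\tau)=\tau\psi(\tau/t_*)-\int_0^\tau\psi(z/t_*-4)\,dz,\qquad g(\tau)=2\tau\psi(\tau/t_*)-\tau.$$

For $0\le k\le K$, define $\delta_k=1+2(\lambda_{k+1}-\lambda_k)$. These formulas give the following facts.

- We have $1\le\delta_k\le25t_{k+1}$ and $|\delta_k'|,|\delta_k''|\le C$.
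- If the lowest active stage has level $k$, only $\delta_{k-1}$ and $\delta_k$ can vary.
- In phases 2–8 of a stage of level $k\le K$, the depth $\delta_k$ is constant and at least $h^2$.
- In its phases 7–8, $\delta_{k-1}'=2$.

Finally,

$$g'-\sum_k\delta_k'=-1+2\psi(\tau/t_*-4). \tag{7}$$

**The function.** Let $w(z)=(1-z)_+^2$ and $r=\|y-\gamma(\tau)\|$. Let $q_k$ be the squared distance from $y$ to the current box of level $k$. Define the *tube* $B_k=w(r^2/\delta_k)$ and the *room* $A_k=w(q_k/\delta_k)$. Put

$$\chi_k=\begin{cases}A_k&\text{in phases 2–6 of a level-}k\text{ stage},\\ B_k+\nu A_k(1-B_k)&\text{in its phases 7–8},\\ B_k&\text{at all other times},\end{cases}$$

where $\nu=1$ in phase 7 and $\nu=1-\theta$ in phase 8. The hard function is

$$f(\tau,y)=g(\tau)+\sqrt{1+q_{K+1}}-\sum_{k=0}^K\delta_k\chi_k.$$

### A.6 Smoothness and Stationary Points

**Lemma 6.** The function $f$ is $CK$-smooth, and $f(0)-\inf f\le Ct_*$. For an absolute constant $\epsilon_0>0$, every point with $\|\nabla f\|\le\epsilon_0$ has $\tau\in[4t_*,5t_*]$ and $r\le1$.

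*Proof.* The formulas for $\chi_k$ agree at their junctions. At the start of phase 2, the box is $\{\gamma\}$. At the start of phase 7, the tube has radius at most $5h$ and lies inside the box. At the end of phase 8, $\nu=0$. All parameters involved have zero time derivative at these junctions, so $f$ is $C^1$.

The squared distance to a box with faces $l_i\le b_i$ is $q=\sum_i[(y_i-b_i)_+^2+(l_i-y_i)_+^2]$. A point is a degenerate box. If the faces have bounded speed and acceleration at most $a$, then almost everywhere

$$|\partial_\tau q|\le C\|\nabla_yq\|_1,\qquad\|\nabla q\|\le C\sqrt q,\qquad\|\nabla^2q\|\le C(1+a\sqrt q). \tag{8}$$

Levels above the lowest active stage have static boxes and do not involve $\gamma$. The other levels have $\sqrt{\delta_k}\le5h$ and $a\le C/h$. Hence each $\delta_kA_k$ and $\delta_kB_k$ in use has bounded Hessian. In phases 7–8, the factors $A_k,B_k,\nu$ have gradients $O(1/h)$ and Hessians $O(1/h^2)$, so the product term does too. The first two terms of $f$ also have bounded Hessians. The gap bound follows from $0\le\chi_k\le1$ and $g\ge-t_*$.

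Now suppose $\|\nabla f(\tau,y)\|\le\epsilon_0$.

*Case 1: no stage is in phase 7 or 8.* Each $y$-dependent term of $f$ is nondecreasing in the distance to a box containing $\gamma$. So its $y_i$-derivative is zero or has the sign of $y_i-\gamma_i$. There is no cancellation, and the $\ell_1$ norms of the terms' $y$-gradients sum to $O(\epsilon_0)$. By (8), the motion of boxes and curve contributes $O(\epsilon_0)$ to $\partial_\tau f$. Only tubes have varying depths, so

$$\partial_\tau f=g'-\sum_j\delta_j'\omega_j+O(\epsilon_0),\qquad\omega_j=(1-r^4/\delta_j^2)_+.$$

Each tube also satisfies $4r(1-r^2/\delta_j)_+=O(\epsilon_0)$.

Suppose $r>\sqrt{\epsilon_0}$. Then the root term excludes $\tau\le t_*$, so $g'=1$, and every tube has $\omega_j=O(\sqrt{\epsilon_0})$. Thus $\partial_\tau f=1+O(\sqrt{\epsilon_0})$, a contradiction. Hence $r\le\sqrt{\epsilon_0}$ and $\omega_j=1-O(\epsilon_0^2)$. Now (7) forces $\tau\in[4t_*,5t_*]$.

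*Case 2: a stage of level $k$ is in phase 7 or 8.* All boxes are static, $g'=1$, and only $\delta_{k-1}$ varies. If $r\ge5h$, the tubes vanish and $\partial_\tau f=1-\delta_k\nu'A_k\ge1$. So $r<5h$, and the terms of levels above $k$ are locally constant.

Let $\partial$ denote differentiation along $(1,\gamma')$, which fixes $r$. The velocity $\gamma'$ is a nonnegative multiple of the fifth coordinate vector, and $y_5>m_5-6h$. Hence $\partial(\nu A_k)\le0$. Since $\delta_k(1-B_k)\le2r^2$,

$$\partial f=1-2\omega_{k-1}+J,\qquad0\le J\le Cr^2/h.$$

If $r^2\ge0.9\,\delta_{k-1}$, this is at least $0.6$. Otherwise $r\le5\sqrt t$, and the outward radial derivative of $f$ is at least $0.4r-Cr^2/h\ge r/5$. Here we use that $\sqrt t/h=t^{-1/6}$ is small. Then $r\le5\epsilon_0$, so $\partial f\le-1/2$. Both alternatives contradict $|\partial f|\le C\epsilon_0$. ∎

### A.7 Proof of Theorem 2

Let $\mathcal T$ be the set of starting times of level-one stages. For large $C_0$, it has at least $t_*/(t_110^K)$ elements. A stage of level $k$ contains at most $t_k$ of them.

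For $p\in\mathcal T$, let $\mathcal F_p$ record the steps of stages that start by time $p$ and the exit variables of stages that end by time $p$. Define a closed set $Z_p$ as follows. For each stage $\sigma$ active at $p$, including the root, take these points.

- **(a)** At times in a child of $\sigma$ that starts after $p$, take all $y$ within $5h$ of the curve or of that child's box. Here $h$ belongs to the child.
- **(b)** At times in $\sigma$ after its last child, take all $y$ within $5\sqrt t$ of the curve. When $\gamma_5\ge m_5+h$ in phases 7–9, also take all $y$ within $5h$ of the curve. Here $t,h,m$ belong to $\sigma$.

For level one, (b) begins at phase 4. For the root, it continues forever.

Outside $Z_p$, the function agrees with a function determined by $\mathcal F_p$. This is immediate for $\tau\le p$. For $\tau>p$, let $\sigma$ be the lowest stage containing both times. The boxes of $\sigma$ and its ancestors are determined by $\mathcal F_p$. If $\sigma$ has level one, so is everything before its phase 4. At other times, all terms of lower level vanish outside (a) and (b). The tube of $\sigma$ itself matters only in phases 7–9, and only when $\gamma_5\ge m_5+h$, since otherwise it lies where $\nu A_k=1$.

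**Lemma 7.** For every point $z$ and every realization of the variables,

$$\sum_{p\in\mathcal T}\Pr(z\in Z_p\mid\mathcal F_p)\le C\log t_*.$$

*Proof.* We first record two density bounds for sibling stages with parameter $t$.

A sum of $j$ uniform variables on $[-t,t]$ has a unimodal density bounded by $C/(t\sqrt j)$. The parent's folding radius is $t^{16/15}$, so after any shift and folding the density is at most $C/(t\sqrt j)+C/t^{16/15}$. Since $j\le t^{1/3}$,

$$\text{a center }j\text{ steps ahead has conditional density at most }C/(jt^5). \tag{9}$$

Given all steps, the final curve position of a stage has density at most

$$C/\bigl((R')^4t\bigr)=C/(th^5), \tag{10}$$

by the randomness of its exit variables.

Fix $z=(\tau,y)$. At each level, at most two stages contain $\tau$.

*Sets of type (a).* Let $\tau$ lie in a child with parameter $t$, and let $p$ lie in its $j$-th preceding sibling. We claim that the probability is at most $C/(jt)$.

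In phases 2–9, the section of (a) at time $\tau$ is the child's center plus a set independent of that center. This set has volume at most $C(R^5+(R')^4h+h^5)\le Ct^4$. The claim follows from (9).

In phase 1, $\gamma$ is a convex combination of the preceding sibling's final position and the new center. Given the steps up to that sibling, these two points are independent, and one has coefficient at least $1/2$. By (9) and (10), $\gamma$ lies within $5h$ of $y$ with conditional probability at most $C/t$. This also requires the preceding center to lie within $Ct$ of $y$, which has probability at most $C/j$ by (9). This proves the claim.

Each sibling contains at most $t$ times $p$. The total contribution is at most $\sum_jC/j\le C\log t$.

*Sets of type (b).* Let $\sigma$ contain both $p$ and $\tau$. Level one contributes $O(1)$, so assume $\sigma$ has children, with parameter $t_-=t^{3/4}$. Note that $\sqrt t$ is the children's value of $h$.

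Suppose $\tau$ precedes the part of phase 4 where $\theta>1/2$. This includes all relevant times for the root. Given $u$, the event confines the last child's final position to a ball of radius $10\sqrt t$. If $p$ lies in the $j$-th child from the end, (9) and (10) bound the probability by $C/(jt_-)$, as above. The sum over $p$ is $O(\log t)$.

At later times, the randomness of $u$ gives the first four coordinates of $\gamma$ a conditional density at most $C/R^4$. The thin tube then contains $z$ with probability at most $Ct^2/R^4\le C/t$.

The wide tube requires each coordinate of $u$ to lie in an interval of length $Ch/R'$. It also requires $\zeta$ to lie in an interval of length $Ch/t$, because $e'=1$ wherever $e\ge h$. The probability is at most

$$C(h/R')^4(h/t)=C/t.$$

There are at most $t$ times $p$ in $\sigma$, so these cases contribute $O(1)$.

Summing over levels gives $C\sum_k\log t_k\le C\log t_*$. ∎

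To finish, fix the coins of an algorithm that makes $M$ queries and succeeds on the random $f$ with probability at least $2/3$. Count its output as one more query. By Lemma 6, a successful output lies in $Z_p$ for every $p$.

For each $p$, form $f'$ and $Z_p'$ by independently resampling all variables outside $\mathcal F_p$. The functions $f$ and $f'$ agree on the open complement of $Z_p\cup Z_p'$. So the two runs choose the same queries up to and including the first one in this union. Such a query exists with probability at least $2/3$. By exchangeability, it lies in $Z_p'$ with probability at least $1/3$.

Conditional on the variables defining $f$, the queries made on $f$ are fixed. Summing over $p$ and applying Lemma 7 gives

$$\frac{t_*}{3t_110^K}\le C(M+1)\log t_*.$$

Choose $t_1$ and $K$ so that $t_*=T/(C\log\log T)$. Then $K\le\log_{4/3}\ln T$, and Lemma 6 shows that $f$ rescales to an instance with the given $L,\Delta,\epsilon$. Since $10^K\le(\ln T)^{8.01}$, we obtain $M=\Omega(T/\log^{10}T)$. For $d>6$, let the function ignore the extra coordinates. ∎
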